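# A converse of the S-lemma for classes of cone convexlike functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the classes of continuous functions of real variables in which every minimization problem with one inequality constraint and a Slater point has no Lagrangian duality gap. The variables range over an interval. A class is assumed to contain the constants and to be closed under nonnegative linear combinations and under substitution of variables and constants. It must also contain a strictly increasing function, a strictly decreasing function and, if the interval is not compact, a function growing faster than both. We show that after one change of variable, applied to every coordinate, such a class consists of convex functions, or of quadratic polynomials, or of separable functions built from affine functions and a single convex function of superlinear growth. Conversely, none of these classes has a gap. If there is also no gap for two constraints, or if the interval contains an endpoint, then the class is of the first kind, and there is no gap for any number of constraints. No differentiability is assumed.

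**Keywords:** Lagrangian duality, cone convexlike functions, S-lemma, hidden convexity.

## 1 Introduction.

Let $X\subseteq\mathbb R$ be an interval with nonempty interior, and let $f:X^n\to\mathbb R$ and $F:X^n\to\mathbb R^m$ be continuous. We study the problem

$$v(P):=\inf\{f(x):x\in X^n,\ F(x)\le 0\}\tag{P}$$

together with its Lagrangian dual

$$v(D):=\sup\{\theta(\lambda):\lambda\in\mathbb R^m_+\},\qquad \theta(\lambda):=\inf\{f(x)+\lambda^\top F(x):x\in X^n\}.\tag{D}$$

Inequalities between vectors are componentwise, and a Slater point is a point at which all components of $F$ are negative. Given a Slater point, two classical theorems guarantee $v(D)=v(P)$ for a whole class of data. The first concerns convex functions (cf. [15]). It also covers problems that become convex after a substitution $x_i=h(t_i)$, such as geometric programs (cf. [7], [4]). The second is the S-lemma (cf. [18], [14]), which says that for $X=\mathbb R$ and $m=1$ the functions $f$ and $F$ may be arbitrary polynomials of degree at most two. In this paper we determine what other theorems of this kind can exist.

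Frenk and Kassay [11] showed that strong duality follows from a regularity condition and one geometric property, namely that $(F,f)$ is closely convexlike. This property belongs to a single problem. To build models one needs a stock of functions that can be added and applied to any of the variables without losing it. It is remarked after Definition 6 of [11] that the various classes of cone convexlike functions are closed under addition. This is correct for cone convex functions, but fails for convexlike ones (Example 2). We are thus led to ask which classes closed under addition do consist of closely convexlike pairs.

We answer this question for the *regular classes* of Definition 3. These are convex cones of continuous functions which contain the constants and are closed under substitution of variables and constants. They also contain two strictly monotone functions of opposite direction and, on a noncompact interval, a function growing faster than both. Theorem 15 states that such a class has no duality gap for one constraint if and only if one substitution $x_i=h(t_i)$ makes

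* all its members convex, or
* all its members polynomials of degree at most two on $\mathbb R^n$, or
* all its members of the form $c+\sum_i(a_it_i+b_ip(t_i))$, where $p$ is one fixed convex function on an open interval, with superlinear growth at both ends.

So, apart from an elementary separable family, the S-lemma is the only nonconvex duality theorem for regular classes. Theorem 16 states that the absence of a gap for two constraints forces the first alternative. Hence the number of constraints that a regular class tolerates is $0$, $1$ or $\infty$.

Earlier necessary and sufficient conditions for strong duality or for the S-procedure concern the image of one given problem (see for example [9], [5]), or start from quadratic data (see [10], [17], [12]). We know of no earlier result that derives the quadratic form of a class from the absence of a duality gap. Several of our tools do have predecessors. Treating all members of a class by one coordinatewise operation, and closing the class under partial minimization, are standard in the theory of valued constraint satisfaction (cf. [16]). Lemma 10 exploits the "hard case" of the trust region problem (cf. [13]). The change of variable is in the spirit of Aczél's theorem on means [1], but the bisymmetry required there is not available to us. We construct it by solving discrete equations and refining the grid, as Descombes and Lang [6] and Basso [2] do for geodesic bicombings. The construction in [2] yields convexity along pairs of curves of equal speed. To allow different speeds we average over a multiplicative Følner set of step lengths.

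In Section 2 we show that duality for one constraint makes a large part of the class convexlike, with any number of components. In Section 3 we analyse the remaining functions and prove the main results. The change of variable is constructed in the Appendix.

## 2 On classes of cone convexlike functions.

We only need the notions of [11] for the nonnegative orthant. They go back to Fan [8].

**Definition 1** *A function $H:D\to\mathbb R^k$ is called convexlike if $H(D)+\mathbb R^k_+$ is convex, and closely convexlike if the closure of this set is convex.*

By relation (13) of [11], $H$ is convexlike if and only if for all $x,y\in D$ and $0<\alpha<1$ some $z\in D$ satisfies

$$H(z)\le(1-\alpha)H(x)+\alpha H(y).\tag{1}$$

By relation (15) of [11], it is closely convexlike if and only if (1) can be achieved up to an arbitrarily small error. Since the orthant has interior points, relation (16) and Theorem 25 of [11] give

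$$(F,f)\text{ closely convexlike and (P) has a Slater point}\ \Longrightarrow\ v(D)=v(P),\tag{2}$$

and in that case (D) has an optimal solution.

**Example 2** *On $D=[-1,1]$ the functions $(x,-x)$ and $(0,-x^2)$ have convex images and so are convexlike. Their sum $H(x)=(x,-x-x^2)$ satisfies $\frac12H(-1)+\frac12H(1)=(0,-1)$. Since $-x-x^2\ge0$ on $[-1,0]$, the sum is not even closely convexlike.*

Closure under addition therefore has to be imposed.

**Definition 3** *A class on $X$ is a sequence $\mathcal C=(\mathcal C_n)_{n\ge1}$ with the following properties.*

1. *$\mathcal C_n$ is a convex cone of continuous real functions on $X^n$ containing all constant functions.*
2. *If $f\in\mathcal C_k$ and each of $\xi_1,\dots,\xi_k$ is one of the variables $x_1,\dots,x_n$ or a given point of $X$, then $f(\xi_1,\dots,\xi_k)$ belongs to $\mathcal C_n$.*

*The class is called regular if $\mathcal C_1$ contains a strictly increasing function $u_+$, a strictly decreasing function $u_-$, and a function $q\ge0$ such that for every $M>0$ the set*
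$$\{t\in X:\ q(t)\le M(1+|u_+(t)|+|u_-(t)|)\}$$
*is compact.*

The functions $u_\pm$ allow us to express bounds on a variable. For $X$ compact we may take $q=0$. The convex functions and the polynomials of degree at most two form regular classes on $\mathbb R$, with $u_\pm(t)=\pm t$ and $q(t)=t^2$. The posynomials plus real constants form a regular class on $(0,\infty)$, with $u_\pm(t)=t^{\pm1}$ and $q(t)=t^2+t^{-2}$.

**Definition 4** *A class has property $(S_m)$ if, for every $n$, the equality $v(D)=v(P)$ holds for every problem (P) which has a Slater point and satisfies $f,F_1,\dots,F_m\in\mathcal C_n$.*

A constraint may be a negative constant, so $(S_{m+1})$ implies $(S_m)$. By a *change of variable* we mean an increasing homeomorphism $h$ from an interval $J$ onto $X$, and we write
$$f^h(t):=f(h(t_1),\dots,h(t_n)).$$
The functions $f^h$ form a class on $J$, and regularity and $(S_m)$ are not affected. All probability measures below have finite support.

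**Lemma 5** *A class $\mathcal C$ has property $(S_1)$ if and only if every pair $(f_0,f_1)$ of members of the same $\mathcal C_n$ is closely convexlike. In that case, for every probability measure $\mu$ on $X^n$ and every $\epsilon>0$, some $z\in X^n$ satisfies*

$$f_i(z)\le\int f_i\,d\mu+\epsilon,\qquad i=0,1.\tag{3}$$

*If $f_0$ has compact sublevel sets, one may take $\epsilon=0$.*

**Proof.** Assume $(S_1)$ and consider (P) with $f=f_0$ and $F=f_1-\int f_1\,d\mu-\epsilon$. The support of $\mu$ contains a Slater point. Integrating the Lagrangian with respect to $\mu$ gives $\theta(\lambda)\le\int f_0\,d\mu$ for all $\lambda\ge0$. Hence $v(P)\le\int f_0\,d\mu$, and (3) follows. For measures supported by two points, (3) says that the pair is closely convexlike. The converse is relation (2), and the last statement follows by letting $\epsilon\downarrow0$. $\square$

Next we enlarge the class. Let $\hat{\mathcal C}_n$ consist of all continuous functions of the form $x\mapsto\min_{y\in X^l}f(x,y)$, where $l\ge0$, $f\in\mathcal C_{n+l}$, and the minimum is attained for every $x$. Recall that attainment and continuity are automatic if, for each $c$, the sets $\{y:f(x,y)\le c\}$ stay in a compact set when $x$ does. We call $\mathcal C$ *closed under minimization* if $\hat{\mathcal C}=\mathcal C$.

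**Lemma 6** *$\hat{\mathcal C}$ is a class which contains $\mathcal C$ and is closed under minimization. If $\mathcal C$ has property $(S_m)$, then so has $\hat{\mathcal C}$.*

**Proof.** A sum of two minima is a minimum over two disjoint groups of auxiliary variables, and an iterated minimum is a joint minimum. Nonnegative multiples and substitutions commute with minimization. This proves the first statement. Given a problem with data in $\hat{\mathcal C}$, introduce a separate group of auxiliary variables for the objective and for each constraint. The resulting problem has data in $\mathcal C$, the same value and the same function $\theta$, and it inherits a Slater point. $\square$

For the rest of this section let $\mathcal C$ be a regular class with property $(S_1)$, and put
$$Q(x):=q(x_1)+\dots+q(x_n).$$
By regularity $Q$ has compact sublevel sets, and

$$|u_+|+|u_-|-\delta q\ \text{ is bounded above for every }\delta>0.\tag{4}$$

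We call $f\in\mathcal C_n$ *coercive* if $f-\epsilon Q$ is bounded below for some $\epsilon>0$. A coercive function has compact sublevel sets. It stays coercive if we fix some of its variables or, by (4), add a nonnegative multiple of $u_\pm(x_i)$.

**Lemma 7** *If $f\in\mathcal C_n$ is coercive, then the sublevel sets of $G(t):=\min_{y\in X^{n-1}}f(t,y)$ are compact intervals.*

**Proof.** These sets are projections of compact sets. If one of them is not an interval, there is a point $t_0$ for which
$$L:=\min_{t\le t_0}G(t)\qquad\text{and}\qquad R:=\min_{t\ge t_0}G(t)$$
are both smaller than $G(t_0)$. Let these minima be attained at $a<t_0$ and $b>t_0$.

Suppose $L>R$. Choose $0<\alpha<1$ with $(1-\alpha)u_+(a)+\alpha u_+(b)=u_+(t_0)$. Apply Lemma 5 to $f$ and $u_+(x_1)$, with weights $1-\alpha$ and $\alpha$ on minimizers of $f$ over $x_1=a$ and $x_1=b$. We obtain a point $t\le t_0$ with $G(t)\le(1-\alpha)L+\alpha R<L$, which is impossible. The case $L<R$ is excluded in the same way by means of $u_-$.

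If $L=R$, replace $f$ by $f+\delta u_+(x_1)$ with $\delta>0$ small. Both new minima are still smaller than the new value at $t_0$. The left one is at most $L+\delta u_+(a)$ and the right one is at least $R+\delta u_+(t_0)$. So they differ, and the previous case applies. $\square$

We now introduce
$$\mathcal B_n:=\{f\in\mathcal C_n:\ f+\epsilon Q\text{ is bounded below for every }\epsilon>0\}.$$
It is immediate that $\mathcal B=(\mathcal B_n)$ is a class. It contains $q$ and, by (4), the functions $u_\pm$. The next theorem passes from two functions to arbitrarily many.

**Theorem 8** *Let $\mathcal C$ be a regular class with property $(S_1)$. For every probability measure $\mu$ on $X^n$ there is a point $z\in X^n$ with $f(z)\le\int f\,d\mu$ for all $f\in\mathcal B_n$.*

**Proof.** We first prove by induction on $n$ that for every $F=(F_1,\dots,F_m)$ with coercive components in $\mathcal C_n$, and every $\mu$, some $z$ satisfies $F(z)\le b:=\int F\,d\mu$.

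For $\lambda$ in the unit simplex of $\mathbb R^m$ put
$$I_\lambda:=\{t\in X:\ \min_{y}\lambda^\top F(t,y)\le\lambda^\top b\}.$$
By Lemma 7 these sets are compact intervals. Any two of them meet, by Lemma 5 applied to $\lambda^\top F$ and $\lambda'^\top F$. Hence they have a common point $t$. For $n=1$ this means $F(t)\le b$.

For $n>1$, the separation theorem shows that $b$ lies in the closure of $\operatorname{conv}F(t,X^{n-1})+\mathbb R^m_+$. So for each $\delta>0$ there is a probability measure $\mu'$ on $X^{n-1}$ with $\int F_i(t,\cdot)\,d\mu'\le b_i+\delta$ for all $i$. The induction hypothesis gives a point $y$ with $F_i(t,y)\le b_i+\delta$ for all $i$. By coercivity we may let $\delta\downarrow0$, and the induction is complete.

Now let $f_1,\dots,f_m\in\mathcal B_n$ and apply this to the coercive functions $Q,f_1+\epsilon Q,\dots,f_m+\epsilon Q$. The resulting point lies in the compact set $\{Q\le\int Q\,d\mu\}$, which depends neither on $\epsilon$ nor on the $f_i$. Letting $\epsilon\downarrow0$ and using the finite intersection property gives the result. $\square$

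In particular, for all $x,y\in X^n$ and $0<\alpha<1$ some $z\in X^n$ satisfies

$$f(z)\le(1-\alpha)f(x)+\alpha f(y)\quad\text{for every }f\in\mathcal B_n.\tag{5}$$

In the language of [11], the bifunction $(f,x)\mapsto f(x)$ is Ky-Fan convex. Theorem 22 in the Appendix converts this into ordinary convexity, and so we obtain the following result.

**Corollary 9** *If $\mathcal C$ is a regular class with property $(S_1)$, then there is a change of variable $h$ such that $f^h$ is convex for every member $f$ of $\mathcal B$.*

## 3 Lagrangian duality, convex functions and quadratic functions.

It remains to study the members of $\mathcal C$ outside $\mathcal B$. In Lemmas 10 to 13 we assume that $\mathcal C$ is a regular class on an interval $J$, that it has property $(S_1)$ and is closed under minimization, that all members of $\mathcal B$ are convex, and that *some member of $\mathcal C$ is not convex*.

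The functions $u_\pm$ are now convex and strictly monotone. Therefore $1+|t|$ is bounded by a multiple of $1+|u_+(t)|+|u_-(t)|$, and regularity gives

$$\frac{q(t)}{1+|t|}\to\infty\quad\text{as $t$ tends to an end of $J$ not belonging to $J$.}\tag{6}$$

For $f\in\mathcal C_n$ define
$$\rho(f):=\inf\{\lambda\ge0:\ f+\lambda Q\text{ is bounded below}\}.$$
For large $r$, the problem of minimizing $f$ subject to $Q\le r$ has a Slater point and a finite value. So $(S_1)$ shows that $\rho(f)$ is finite. The function $f+\rho(f)Q$ belongs to $\mathcal B_n$ and is therefore convex.

**Lemma 10** *Let $f\in\mathcal C_n$ be nonconvex, let $g:=f+\rho(f)Q$, and let*
$$U(x)=\sum_{i=1}^n\big(a_iu_+(x_i)+b_iu_-(x_i)\big),\qquad a_i,b_i\ge0.$$
*Then $g+U$ does not have a unique minimizer on $J^n$.*

**Proof.** Since $f$ is not convex, $\rho:=\rho(f)$ is positive. By (4) we have $\rho(f+U)=\rho$, so we may assume $U=0$. Suppose that $z$ is the unique minimizer of $g$. Choose $r>Q(z)$ and minimize $f$ subject to $Q\le r$. For $\lambda<\rho$ we have $\theta(\lambda)=-\infty$, while for $\lambda\ge\rho$
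$$\theta(\lambda)\le g(z)-\rho r+(\lambda-\rho)(Q(z)-r)\le g(z)-\rho r .$$
The primal problem has an optimal solution $x$, and $f(x)=g(x)-\rho Q(x)\ge g(z)-\rho r$. Equality would require $x=z$ and $Q(x)=r$, which is impossible. Hence $v(P)>v(D)$, contradicting $(S_1)$. $\square$

We will use twice the following fact. If a convex function $w$ on an interval is not affine, then for some slope $s$ the function $w(t)-st$ has a unique minimizer, and this is an interior point. Indeed, the subgradients of $w$ at interior points fill a nondegenerate interval, and only countably many of them are slopes of affine pieces of $w$.

**Lemma 11** *The class $\mathcal C$ contains all affine functions. If $u\in\mathcal C_1$ is nonconvex, then $u+\rho(u)q$ is affine and $J$ is open.*

**Proof.** Suppose that $u_++u_-$ is not affine, and choose $s$ such that $u_+(t)+u_-(t)-st$ has a unique minimizer $t_0$ in the interior of $J$. Write $s=\alpha-\beta$ with $\alpha\in\partial u_+(t_0)$ and $-\beta\in\partial u_-(t_0)$. By strict monotonicity $\alpha,\beta>0$. The functions $u_+(t)-\alpha t$ and $u_-(t)+\beta t$ are both minimized at $t_0$, and have no other common minimizer. Hence $t_0$ is the unique minimizer of $\beta u_++\alpha u_-$.

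Take $f$ and $g$ as in Lemma 10, put $x^0=(t_0,\dots,t_0)$, and let $\xi\in\partial g(x^0)$. Choose $a_i,b_i\ge0$ with $a_i\alpha-b_i\beta=-\xi_i$. The corresponding function $g+U$ is minimized at $x^0$. After adding $\sum_i(\beta u_++\alpha u_-)(x_i)$ this minimizer is unique, contradicting Lemma 10. So the sum of the convex functions $u_+$ and $u_-$ is affine, and therefore each of them is affine. Up to a constant, every affine function is then of the form $U$.

If $u\in\mathcal C_1$ is nonconvex, it follows from Lemma 10 that no affine perturbation of $g=u+\rho(u)q$ has a unique minimizer. By the fact above, $g$ is affine. Then $t$ and $-t$ are affine perturbations of $g$, and so $J$ contains no endpoint. $\square$

**Lemma 12** *The interval $J$ is open, and $\mathcal C_1$ equals the three-dimensional linear space $V$ spanned by $1$, $t$ and $q$.*

**Proof.** We first find a nonconvex member of $\mathcal C_1$. Let $f\in\mathcal C_n$ be nonconvex, with $n>1$, and put $\rho=\rho(f)$. Add the functions $\rho q(x_1),\dots,\rho q(x_n)$ to $f$ one at a time. The final result is convex. So, after renumbering the variables, there is a nonconvex $f_1\in\mathcal C_n$ such that $f_1+\rho q(x_1)$ is convex. For small $\delta>0$ the function $f_2:=f_1+\delta Q$ is still nonconvex.

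Write $x=(t,y)$ and for $\ell\in\mathbb R^{n-1}$ put
$$G_\ell(t):=\min_{y\in J^{n-1}}\big(f_2(t,y)-\ell^\top y\big).$$
The function being minimized is bounded below by an affine function plus $\delta Q(t,y)-\rho q(t)$. By (6), the minimum is attained and $G_\ell$ is continuous. Hence $G_\ell\in\mathcal C_1$. Since $f_2(t,\cdot)$ is convex with compact sublevel sets, the Fenchel–Moreau theorem gives
$$f_2(t,y)=\sup_\ell\big(G_\ell(t)+\ell^\top y\big).$$
If all $G_\ell$ were convex, $f_2$ would be convex. So $\mathcal C_1$ has a nonconvex member.

By Lemma 11, $J$ is open and $-q\in\mathcal C_1$, so that $V\subseteq\mathcal C_1$. By (6) the convex function $q$ is not affine. For any $u\in\mathcal C_1$, the function $u-Mq\in\mathcal C_1$ is therefore nonconvex when $M$ is large. Lemma 11 now gives $u\in V$. $\square$

Thus every $f\in\mathcal C_n$ belongs to $V$ as a function of each variable separately. Interpolating in one variable after another, we see that

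$$f\text{ is a linear combination of products }w_1(x_1)\cdots w_n(x_n)\text{ with }w_i\in\{1,t,q\}.\tag{7}$$

These products are linearly independent. The next lemma determines which of them can occur.

**Lemma 13** *Every $f\in\mathcal C_2$ has the form $axy+v_1(x)+v_2(y)$ with $v_1,v_2\in V$. If $a\ne0$, then $J=\mathbb R$ and $q$ is a polynomial of degree two.*

**Proof.** Since $V=\mathcal C_1$ is a linear space, we may subtract the terms depending on one variable. By (7) we may thus assume
$$f(x,y)=axy+b\,xq(y)+b'q(x)y+c\,q(x)q(y).$$
The function $f(t,t)=at^2+(b+b')tq(t)+cq(t)^2$ belongs to $V$. Dividing by $q^2$ and using (6) gives $c=0$. Dividing by $q$ instead, we find a constant $d$ such that

$$(b+b')t+\frac{at^2}{q(t)}\to d\quad\text{at both ends of }J.\tag{8}$$

At an infinite end $t^2/q(t)=o(|t|)$, so (8) gives $b+b'=0$. If $J=(\alpha,\beta)$ is bounded, then (8) gives $(b+b')\alpha=d=(b+b')\beta$, and again $b+b'=0$. Consequently $at^2\in V$. If $a\ne0$, then $q$ is a polynomial of degree two, and (6) forces $J=\mathbb R$.

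It remains to exclude $b=-b'\neq0$. After exchanging the variables we may assume $b>0$. With $\rho=\rho(f)$, the function $f+\rho Q$ is convex in each variable. So its coefficients $\rho+bx$ of $q(y)$ and $\rho-by$ of $q(x)$ are nonnegative on $J$. Hence $J=(\alpha,\beta)$ is bounded, and $a=0$. Consider
$$G(x):=\min_{y\in J}\big(f(x,y)+(\rho+1)q(y)+b\beta q(x)\big)=\min_{y\in J}\big((\rho+1+bx)\,q(y)+b\,q(x)(\beta-y)\big).$$
The coefficient of $q(y)$ is at least $1$ and the last term is nonnegative. So $G$ is a nonnegative member of $\mathcal C_1=V$.

Let $x\uparrow\beta$. For each fixed $y$ we have $\limsup G(x)/q(x)\le b(\beta-y)$, and hence $G(x)/q(x)\to0$. A member of $V$ with this property is affine, so $G$ is bounded on $J$. On the other hand, for every $M$ there is a $\delta>0$ such that $\beta-y\ge\delta$ on the compact set $\{q\le M\}$. Therefore $G(x)\ge\min\{M,b\delta q(x)\}$, and $G(x)\to\infty$. This contradiction shows that $b=0$. $\square$

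For the converse direction we need one more elementary result.

**Lemma 14** *Let $J$ be an open interval and let $p:J\to\mathbb R$ be convex, with $p(t)/(1+|t|)\to\infty$ at both ends of $J$. Then every pair of functions on $J^n$ of the form*

$$c+\sum_{i=1}^n\big(a_it_i+b_ip(t_i)\big),\qquad a_i,b_i,c\in\mathbb R,\tag{9}$$

*is convexlike.*

**Proof.** The epigraph of $p$ is closed in $\mathbb R^2$, its boundary is the graph of $p$, and its recession cone is generated by $(0,1)$. Given $x,y\in J^n$ and $0<\alpha<1$, the point
$$w_i:=(1-\alpha)(x_i,p(x_i))+\alpha(y_i,p(y_i))$$
lies in this epigraph. The $i$-th summands of the two functions define two linear forms on $\mathbb R^2$. The directions in which neither form increases constitute a cone which contains a line or has interior points. So this cone contains a direction outside the recession cone. Moving from $w_i$ in that direction we meet the graph at a point $(z_i,p(z_i))$. The point $z$ satisfies (1). $\square$

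We can now prove the main results.

**Theorem 15** *For a regular class $\mathcal C$ on an interval $X$ the following statements are equivalent.*

1. *Every problem (P) with one constraint, data in $\mathcal C$ and a Slater point satisfies $v(D)=v(P)$.*
2. *For every $n$, every pair of members of $\mathcal C_n$ is closely convexlike.*
3. *There is a change of variable $h:J\to X$ for which at least one of the following holds.*

   *(I) For every member $f$ of $\mathcal C$, the function $f^h$ is convex.*

   *(II) $J=\mathbb R$, and for every member $f$ of $\mathcal C$, the function $f^h$ is a polynomial of degree at most two.*

   *(III) $J$ is open, and there is one convex function $p$ on $J$, with $p(t)/(1+|t|)\to\infty$ at both ends, such that for every member $f$ of $\mathcal C$ the function $f^h$ has the form (9).*

**Proof.** Statements 1 and 2 are equivalent by Lemma 5. Statement 3 implies statement 1 by relation (2) in case (I), by the S-lemma in case (II), and by Lemma 14 and relation (2) in case (III).

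Assume statement 1. By Lemma 6 we may replace $\mathcal C$ by the larger class $\hat{\mathcal C}$. After the change of variable of Corollary 9, all members of $\mathcal B$ are convex. If all members of $\mathcal C$ are convex, then (I) holds. Otherwise Lemmas 10 to 13 apply.

Take $f\in\mathcal C_n$ and expand it as in (7). For $i\ne j$, apply Lemma 13 to $f$ as a function of $x_i$ and $x_j$, with the other variables fixed at arbitrary values. This shows that no product in the expansion contains a factor $q(x_i)$ together with another nonconstant factor.

If the coefficient $a$ in Lemma 13 vanishes for all members of $\mathcal C_2$, then no product contains two nonconstant factors at all. Hence (III) holds with $p=q$.

Otherwise $J=\mathbb R$ and $q$ is a polynomial of degree two. Then $f$ is a polynomial whose derivatives $\partial_i^2f$ are constant. The Hessian of the convex function $f+\rho(f)Q$ is positive semidefinite with constant diagonal, so all its entries are bounded. These entries are polynomials on $\mathbb R^n$, and so they are constant. Hence (II) holds. $\square$

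**Theorem 16** *For a regular class $\mathcal C$ the following statements are equivalent.*

1. *$\mathcal C$ has property $(S_2)$.*
2. *$\mathcal C$ has property $(S_m)$ for every $m$.*
3. *There is a change of variable which makes every member of $\mathcal C$ convex.*

*If $X$ contains one of its endpoints, these statements are also equivalent to $(S_1)$.*

**Proof.** Statement 3 implies statement 2 by relation (2), and statement 2 trivially implies statement 1. Assume $(S_2)$, pass to $\hat{\mathcal C}$, and make the change of variable of Corollary 9. If some member is nonconvex, then by Lemma 12 the interval $J$ is open and $\hat{\mathcal C}_1=V$. For $t_0<t_1$ in $J$, minimize $-q(t)$ subject to $t_0-t\le0$ and $t-t_1\le0$. This problem has a Slater point and a finite value, but $\theta\equiv-\infty$ by (6). This contradicts $(S_2)$, so statement 3 holds. The last assertion follows from Theorem 15, since (II) and (III) require an open interval. $\square$

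When the class already contains the simplest functions, no change of variable is needed.

**Corollary 17** *A class on $\mathbb R$ containing the functions $t$, $-t$ and $t^2$ has property $(S_1)$ if and only if all its members are convex or all its members are polynomials of degree at most two.*

**Proof.** The class is regular, and both $h$ and $-h$ are of the form $f^h$. In case (I) of Theorem 15 they are both convex. In cases (II) and (III) the monotone function $h$ cannot involve $t^2$, respectively $p$. So $h$ is affine in all cases, and $J=\mathbb R$. In case (III), $h^2$ has the form (9), so $p$ is a polynomial of degree two. $\square$

The next example shows that neither part of the regularity assumption can simply be omitted.

**Example 18** *Consider on $\mathbb R$ the class generated by $\pm t$, $-t^2$ and $-t^4$. Any two nonconstant members of $\mathcal C_1$ are either both affine or tend to $-\infty$ at a common end. So every pair in $\mathcal C_1$ is convexlike. Since all members are separable, the same holds in $\mathcal C_n$, and $(S_1)$ follows. As $\mathcal C_1$ spans a space of dimension four, (II) and (III) fail. Condition (I) fails because it would force $h$ to be affine. Here only the function $q$ is missing.*

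*Next let $\pi$ map $[0,1]$ continuously onto a tripod with path metric $d$, and consider the class generated by $d(\pi(x),\pi(y))$. The metric of a tree is jointly convex along geodesics, so this class has $(S_m)$ for every $m$. Some point of the tripod has a disconnected preimage, and so some member of $\mathcal C_1$ has a disconnected set of minimizers. Hence (I) fails. Conditions (II) and (III) fail because $X$ is compact. Here the monotone functions are missing.*

We have used in Theorem 8, and will use again in the Appendix, that each variable ranges over an interval. For vector-valued variables further classes must be expected, since the complex version of the S-lemma allows two constraints (cf. [3]). We do not classify these.

## 4 Appendix

In this appendix we construct the change of variable used in Corollary 9. Throughout, $\mathcal B$ is a class on $X$ which satisfies (5) and contains a strictly increasing function $u_+$ and a strictly decreasing function $u_-$.

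Fix $a<b$ in $X$ and put $Y=[a,b]$. Applying (5) to the functions $u_\pm(x_i)$ shows that $z\in Y^n$ whenever $x,y\in Y^n$. So every finite vector of members of $\mathcal B_n$ is convexlike on $Y^n$.

**Lemma 19** *Let $A,B:Y^n\to Y^n$ be continuous and let $0<\kappa<1$. Then some $z\in Y^n$ satisfies*
$$f(z)\le(1-\kappa)f(Az)+\kappa f(Bz)\quad\text{for every }f\in\mathcal B_n.$$

**Proof.** By compactness it suffices to treat a finite vector $H=(H_1,\dots,H_M)$ of members of $\mathcal B_n$, up to an arbitrarily small error. We may include the functions $u_+(x_i)$ among the $H_j$, so that $H$ is injective.

The set $C:=H(Y^n)+\mathbb R^M_+$ is closed and convex, and it contains $c(z):=(1-\kappa)H(Az)+\kappa H(Bz)$. For $\epsilon>0$ the function
$$w\mapsto\sum_{j=1}^M\exp\big((w_j-c_j(z))/\epsilon\big)$$
is strictly convex, and strictly increasing in each coordinate. It therefore has a unique minimizer on $C$, and this minimizer equals $H(\phi(z))$ for a unique $\phi(z)\in Y^n$. By uniqueness and compactness, $\phi$ is continuous. Comparison with $w=c(z)$ shows that the minimal value is at most $M$. Hence $H_j(\phi(z))\le c_j(z)+\epsilon\log M$ for all $j$. Brouwer's theorem gives a fixed point of $\phi$, and this proves the lemma. $\square$

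For a function $\Phi$ on $\mathbb Z^k$ we write
$$\Delta_w\Phi(t):=\Phi(t+w)+\Phi(t-w)-2\Phi(t),$$
and $e_j$ denotes the $j$-th unit vector. The next lemma produces a discrete curve along which the members of $\mathcal B$ satisfy an averaged convexity inequality.

**Lemma 20** *Let $E$ be a nonempty finite set of odd positive integers and let $N\ge2$. There is a map $y:\mathbb Z\to Y$, with $y(t)=a$ for $t\le0$ and $y(t)=b$ for $t\ge N$, which has the following property. Let $f\in\mathcal B_k$ and $\Phi(t):=f(y(t_1),\dots,y(t_k))$. Let $v$ be a vector of $k$ odd integers such that*
$$E_0:=\{s\in E:\ |v_j|s\in E\text{ for all }j\}$$
*is nonempty. Then for all $t\in\{1,\dots,N-1\}^k$*

$$\sum_{s\in E_0}s^{-2}\Delta_{sv}\Phi(t)+\sum_{j=1}^kv_j^2\sum_{s\in E\setminus|v_j|E_0}s^{-2}\Delta_{se_j}\Phi(t)\ge0.\tag{10}$$

**Proof.** Put $T:=\prod_{s\in E}s^2$. We call $\omega=(s,l)\in E\times\mathbb Z$ an *event*, with *time* $ls^2$ and *step* $\sigma(\omega):=(-1)^ls$. Order the events by time, breaking ties by $s$, and let $\omega^-$ be the predecessor of $\omega$. The map
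$$\tau(s,l):=(s,l+T/s^2)$$
preserves the order. Since $T/s^2$ is odd, it changes the sign of the step. Identifying events which differ by a power of $\tau^2$ leaves a finite cycle $\Omega$. In this cycle each of the steps $s$ and $-s$ occurs $T/s^2$ times.

*Construction of $y$.* Take variables $z_{t,\omega}\in Y$ for $0<t<N$ and $\omega\in\Omega$, and fix $\omega_*\in\Omega$. Put $\bar z(t):=z_{t,\omega_*}$ for $0<t<N$, $\bar z(t):=a$ for $t\le0$, and $\bar z(t):=b$ for $t\ge N$. Define
$$(Az)_{t,\omega}:=z_{t,\omega^-},\qquad (Bz)_{t,\omega}:=\bar z(t+\sigma(\omega)).$$
Let $z=z^\kappa$ be given by Lemma 19, and choose a sequence $\kappa\downarrow0$ along which $z^\kappa$ converges. Applying Lemma 19 to the function $u_+(z_{t,\omega})$ shows that the limit satisfies $z_{t,\omega}\le z_{t,\omega^-}$. Since $\Omega$ is a cycle, the limit does not depend on $\omega$. Let $y$ be the limit of $\bar z^\kappa$.

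*Moves.* Fix $f$, $v$, $t$ and $\kappa$. Place $k$ pointers on events $\omega_1,\dots,\omega_k$ and put
$$\Psi:=f(z_{t_1,\omega_1},\dots,z_{t_k,\omega_k}).$$
A *move* advances some of the pointers by one event each. Fix the arguments of $f$ belonging to the other pointers at their present values. The resulting function of the variables $z$ belongs to $\mathcal B$, and so Lemma 19 gives

$$\Psi_{\rm new}-\Psi_{\rm old}\le\kappa\big(f(w)-\Psi_{\rm old}\big).\tag{11}$$

Here $w_j=\bar z(t_j+\sigma(\omega_j^{\rm new}))$ if pointer $j$ was advanced, and $w_j=z_{t_j,\omega_j}$ otherwise. If a finite sequence of moves returns every pointer to its initial position in $\Omega$, the left sides of (11) add up to zero. Hence the sum of the terms $f(w)-\Psi_{\rm old}$ is nonnegative.

*A closed sequence of moves.* On $E_0\times\mathbb Z$ define
$$\iota_j(s,l):=\begin{cases}(|v_j|s,\,l)&\text{if }v_j>0,\\ \tau(|v_j|s,\,l)&\text{if }v_j<0.\end{cases}$$
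This map multiplies times by $v_j^2$ and, in the second case, then adds $T$. It is an increasing bijection onto $|v_j|E_0\times\mathbb Z$, and
$$\sigma(\iota_j\omega)=v_j\sigma(\omega),\qquad \iota_j\circ\tau^2=\tau^{2v_j^2}\circ\iota_j .$$

Let $\eta_0<\eta_1<\dots<\eta_L=\tau^2\eta_0$ be consecutive elements of $E_0\times\mathbb Z$, and start pointer $j$ at $\iota_j\eta_0$. For $i=1,\dots,L$ proceed as follows. First advance each pointer $j$ on its own, one event at a time, until it stands on the predecessor of $\iota_j\eta_i$. Then advance all pointers together. At the end, pointer $j$ has gone around $\Omega$ exactly $v_j^2$ times, so the sequence is closed.

Now let $\kappa\downarrow0$ along the chosen sequence. For the $i$-th joint move, the term $f(w)-\Psi_{\rm old}$ tends to $\Phi(t+\sigma(\eta_i)v)-\Phi(t)$. Each step $\pm s$ with $s\in E_0$ occurs here $T/s^2$ times. For a move of pointer $j$ alone onto an event $\omega$, the term tends to $\Phi(t+\sigma(\omega)e_j)-\Phi(t)$. The steps occurring in these moves are the $\pm s$ with $s\in E\setminus|v_j|E_0$, each $v_j^2T/s^2$ times. Adding all terms and dividing by $T$ gives (10). $\square$

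We now refine the grid and then enlarge $E$, so that the second sum in (10) becomes negligible.

**Lemma 21** *There is an increasing homeomorphism $\gamma:[0,1]\to Y$ such that $f^\gamma$ is convex on $[0,1]^k$ for every $k$ and every $f\in\mathcal B_k$.*

**Proof.** Fix a set $E$ containing $1$, put $R=\max E$, and let $y=y_N$ be as in Lemma 20. For $u\in\mathcal B_1$ and $U:=u\circ y$, relation (10) with $k=v=1$ reads

$$\sum_{s\in E}s^{-2}\Delta_sU(t)\ge0\qquad(0<t<N).\tag{12}$$

Since $1\in E$, the maximum principle holds for (12). Comparison with an affine function gives

$$U(t)\le\Big(1-\frac tN\Big)u(a)+\frac tNu(b)+\frac RN|u(a)-u(b)|\qquad(0\le t\le N).\tag{13}$$

For $u=u_+$ and $u=u_-$, this shows that for large $N$ the value $y_N(t)$ is close to $a$ when $t/N$ is close to $0$, and close to $b$ when $t/N$ is close to $1$.

For an interior estimate put $\Lambda(i):=\sum_{s\in E}s^{-2}\max\{s-|i|,0\}$ and $W:=\Lambda*U$. The left side of (12) equals $\Delta_1W(t)$. So $W$ is convex on $\{0,\dots,N\}$, and it is bounded independently of $N$. The Fourier transform of $\Lambda$ is the trigonometric polynomial
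$$\sum_{s\in E}s^{-2}\Big|\sum_{l=0}^{s-1}e^{\mathrm il\vartheta}\Big|^2\ge1 .$$
Hence $U=\Gamma*W$ for a summable sequence $\Gamma$ depending only on $E$. Let $\delta>0$, and split this convolution at the indices $\pm\delta N/2$. For $\delta N\le t,t'\le(1-\delta)N$ we obtain
$$|U(t)-U(t')|\le C\,|t-t'|/N+o(1)\qquad(N\to\infty),$$
with $C$ independent of $N$. Taking $u=u_+$ and using (13), the Arzelà–Ascoli argument shows that a subsequence of the maps $t\mapsto y_N(\lfloor Nt\rfloor)$ converges uniformly on $[0,1]$. The limit $\gamma_E$ is continuous, with $\gamma_E(0)=a$ and $\gamma_E(1)=b$.

Let $\psi\ge0$ be smooth with compact support in $(0,1)^k$. Multiply (10) by $N^{2-k}\psi(t/N)$, sum over $t$, transfer the differences to $\psi$, and pass to the limit. With $D_v$ denoting the derivative in direction $v$, this gives

$$\int f^{\gamma_E}\Big(|E_0|\,D_v^2\psi+(|E|-|E_0|)\sum_{j=1}^kv_j^2\,\partial_j^2\psi\Big)\ge0.\tag{14}$$

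For $k=v=1$ we see that $u_\pm\circ\gamma_E$ are convex on $[0,1]$. Consequently the curves $\gamma_E$ are equicontinuous as $E$ varies. In the interior this follows from the Lipschitz estimate for bounded convex functions. At the endpoints it follows because $u_\pm\circ\gamma_E$ lie below their chords.

Now let $E$ run through the sets $E^{(r)}$ of all products of the odd primes up to $r$, with exponents in $\{0,\dots,r-1\}$. For every fixed vector $v$ of odd integers, $|E_0|/|E|\to1$ as $r\to\infty$. Let $\gamma$ be the uniform limit of a subsequence of the corresponding curves. Dividing (14) by $|E|$ yields
$$\int f^\gamma\,D_v^2\psi\ge0 .$$
The directions of odd integer vectors are dense in the unit sphere, so this holds for every $v\in\mathbb R^k$. The continuous function $f^\gamma$ thus has a positive semidefinite Hessian in the sense of distributions. It is therefore convex on $[0,1]^k$.

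Finally, the convex function $u_+\circ\gamma$ has its minimum at $0$, so $\gamma$ is nondecreasing. Suppose that $\gamma(s)=\gamma(t)$ with $s<t$. Convexity of $u_+\circ\gamma$ makes $\gamma$ constant on $[0,t]$, and convexity of $u_-\circ\gamma$ makes it constant on $[s,1]$. This contradicts $a<b$. $\square$

**Theorem 22** *Let $\mathcal B$ be a class on an interval $X$ which satisfies (5) and contains a strictly increasing and a strictly decreasing function of one variable. Then there is a change of variable $h:J\to X$ such that $f^h$ is convex for every member $f$ of $\mathcal B$.*

**Proof.** Exhaust $X$ by an increasing sequence of compact intervals $Y_j$, all containing two given points $x_0<x_1$. Let $\gamma_j$ be given by Lemma 21 for $Y_j$. Let $s_j$ be the affine function of $\gamma_j^{-1}$ with $s_j(x_0)=0$ and $s_j(x_1)=1$. Then every member of $\mathcal B$ is convex on $Y_j$ in the coordinate $s_j$.

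For $x<y<z$ put
$$R_\pm(x,y,z):=\frac{u_\pm(z)-u_\pm(y)}{u_\pm(y)-u_\pm(x)}>0 .$$
Convexity of $u_-$ and $u_+$ in the coordinate $s_j$ gives, for such points in $Y_j$,

$$R_-(x,y,z)\,\big(s_j(y)-s_j(x)\big)\le s_j(z)-s_j(y)\le R_+(x,y,z)\,\big(s_j(y)-s_j(x)\big).\tag{15}$$

Hence the increasing functions $s_j$ are pointwise bounded. By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing function $s$ which satisfies (15), with $s(x_0)=0$ and $s(x_1)=1$.

If $s$ were constant on some nondegenerate interval, (15) would make it constant on $X$. So $s$ is strictly increasing. Moreover, (15) bounds the increment of $s$ over a shrinking interval by a factor tending to zero times its increment over an adjacent interval. So $s$ is continuous.

Put $J:=s(X)$ and $h:=s^{-1}$. Along the subsequence, $s_j^{-1}\to h$ at every interior point of $J$. Therefore each $f^h$ is convex on the interior of $J^n$, and by continuity on $J^n$. $\square$
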